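# On Learning the Distribution of a Random Spatial Field When the Field Controls the Speed of the Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile sensor that records no locations can still be used to learn the distribution of a random field at each point of a path. The known guarantees take the motion of the sensor to be independent of the field. In practice the two are coupled: the traffic that makes a street loud also slows down whoever carries the sound meter. We ask whether the distribution can be learned when the speed is an unknown function of the field value. The usual estimator is then inconsistent. We show that the fixed length of the path, together with the randomness of the field, can supply the missing information. The distribution is identifiable exactly when no nontrivial spatial average $\int h(X(s))\,ds$ takes the same value in every trial, and a linear program then gives a consistent estimator. Under a quantitative form of this condition, the minimax error is of order $1/\sqrt n+1/\sqrt N$, where $n$ is the sampling rate and $N$ is the number of trials. Every bounded Lipschitz field meets this stronger condition after an arbitrarily small random stretch.

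## 1 Introduction

Noise and pollution along a road can be monitored cheaply by one sensor that travels the road repeatedly without a positioning device. Pai and Kumar [1] and Pai [2] showed that such records suffice to learn the cumulative distribution function (CDF) of a Lipschitz field $X(s)$ at each location $s\in[0,1]$. From a trial with $M$ samples, they assign sample number $\lfloor (M-1)s\rfloor+1$ to location $s$. The error bound in [2] is $\mathcal O(1/\sqrt n+1/\sqrt N)$. Its proof bounds the density of $X(s)$ given the location error by the unconditional density, and so treats the motion as independent of the field.

Here the speed at location $s$ is $v(X(s))$ times a random pace. The response $v$ is an unknown Lipschitz function. The laws of the field and of the pace are unknown as well. Samples now crowd into the slow parts of the path, and these parts change between trials, so the index of a sample no longer indicates its location.

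Our method uses the fact that every trial covers the same distance. A candidate response $w$ converts each reading $Y_j$ into a step length $w(Y_j)/n$, and for the correct candidate these lengths add up to about one in every trial. We obtain the following results.

1. The CDFs are identifiable if and only if every Lipschitz $h$ with $\int_0^1h(X(s))\,ds=0$ almost surely vanishes along the field. One estimator, computed by linear programming, is consistent for all such fields (Theorems 1 and 3, Corollary 1).
2. For fields satisfying a stability condition, the maximum CDF error is $\mathcal O(1/\sqrt n+1/\sqrt N)$ (Theorem 2). The rate of [2] thus survives a nonparametric dependence of the speed on the field.
3. No estimator improves this rate in our model, for any relation between $n$ and $N$ (Theorem 4).
4. A nonconstant deterministic field is never identifiable, but every field becomes stable after an arbitrarily small random stretch (Theorem 5).

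*Prior art:* The renewal model of location-unaware sampling is due to Kumar [3]. Salgia and Kumar [4] allow autoregressive inter-sample distances, which do not respond to the field. Sampling locations that depend on the field are known in geostatistics as preferential sampling [5], but there the locations are observed. In curve registration, Liu and Müller [6] align curves by the running integral of a prescribed function of the curve. Chakraborty and Panaretos [7] show that general random warps are identifiable for rank-one curves and can fail to be so already at rank two. Our warps are generated by the curve itself, and no restriction on rank is needed.

The closest idea we know comes from stratigraphy. The gamma method of Kominz and Bond [8, 9] estimates the accumulation rates of finitely many rock types by requiring sedimentary cycles to have equal duration. Our calibration is a nonparametric form of that principle. The passage from total sums to partial sums has an analogue for Markov decision processes in [10]. We also borrow estimation by pairwise tests from [11, 12], and lower bounds by moment matching from work such as [13]. To our knowledge, neither the question studied here nor the criterion and rates above have appeared before.

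## 2 Properties of the Spatial Field

A *field* is a random function $X:[0,1]\to[-b,b]$ with $|X(s)-X(s')|\le\alpha|s-s'|$. An independent copy is drawn for each trial and stays fixed during that trial. We write $F_{X(s)}$ for the CDF of $X(s)$. For a function $h$ on $[-b,b]$, put
$$I_h(s)=\int_0^s h(X(u))\,du .$$

We measure random variables by their Ky Fan distance from zero,
$$\|Z\|_0=\min\{t\ge0:\ \mathbb P(|Z|>t)\le t\}.$$
It satisfies the triangle inequality and $\|aZ\|_0\le\max(1,|a|)\|Z\|_0$. If $|Z|\le B$, then $\mathbb E|Z|\le(1+B)\|Z\|_0$.

Let $\mathcal H$ be the set of 1-Lipschitz functions $h:[-b,b]\to[-1,1]$. For $t\ge0$, define
$$\rho(t)=\max\big\{\|I_h(s)\|_0:\ h\in\mathcal H,\ s\in[0,1],\ \|I_h(1)\|_0\le t\big\}.$$
This measures how large an integral over part of the path can be when the integral over the whole path is small. The set $\mathcal H\times[0,1]$ is compact, and $\|I_h(s)\|_0$ is continuous on it. Hence the maximum is attained, and $\rho(t)\downarrow\rho(0)$ as $t\downarrow0$.

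We call the field **self-calibrating** if $\rho(0)=0$. Equivalently, every Lipschitz $h$ with $I_h(1)=0$ almost surely has $h\circ X\equiv0$ almost surely. We call it **$\kappa$-stable** if $\rho(t)\le\kappa t$ for all $t\ge0$. Section 6 gives examples.

## 3 Mobile Sensing Model with Field-Dependent Speed

Fix $L>1$, and let $\mathcal V$ be the set of $L$-Lipschitz functions $[-b,b]\to[1/L,L]$. The speed response is an unknown $v\in\mathcal V$. At a steady pace, the sensor would reach location $s$ at time
$$\tau(s)=\int_0^s\frac{du}{v(X(u))}.$$
The actual pace is described by random increments $\theta_1,\theta_2,\ldots$ with
$$0<\theta_k\le\frac\lambda n,\qquad \mathbb E[\theta_k\mid X,\theta_1,\ldots,\theta_{k-1}]=\frac1n,\tag{1}$$
where $\lambda>1$. With $\Theta_k=\theta_1+\cdots+\theta_k$, the number of samples, their locations and the readings are
$$M=\max\{k:\Theta_k\le\tau(1)\},\qquad S_k=\tau^{-1}(\Theta_k),\qquad Y_k=X(S_k).$$
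Only the record $(Y_1,\ldots,Y_M)$ is observed, in each of $N\ge4$ independent and identically distributed (i.i.d.) trials. We take $n\ge\lambda L$ to be an integer, so $M\ge1$.

The sampling model of [1, 2] is the case $v\equiv1$ with i.i.d. increments independent of $X$. Condition (1) also lets the fluctuations of the pace depend on the field, as in stop-and-go traffic.

Below, $C$ and $c$ are positive constants depending only on $b,\alpha,\lambda,L$, unless stated otherwise. Their values may change between lines. Put $H=3L^4$. If $w,w'\in\mathcal V$ and $h=(w-w')/v$, then $h/H\in\mathcal H$, so
$$\|I_h(s)\|_0\le H\rho\big(\|I_h(1)\|_0\big)\qquad\text{for all }s.\tag{2}$$

## 4 Distribution Learning under an Unknown Speed Response

For a candidate response $w$, estimate the distance travelled by
$$T_k(w)=\frac1n\sum_{j=1}^kw(Y_j),\qquad T(w)=T_M(w).$$
These sums approximate integrals of $w/v$ along the field.

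**Proposition 1.** *Let $w$ be $2L$-Lipschitz with $|w|\le2L$. Put $h=w/v$ and*
$$D(w)=\max\Big\{|T(w)-I_h(1)|,\ \max_{1\le k\le M}|T_k(w)-I_h(S_k)|\Big\}.$$
*Then $M$ is almost surely finite, and*
$$\mathbb E[D(w)^2\mid X]\le\frac Cn\Big(\int_0^1h(X(s))^2ds+\frac1n\Big).\tag{3}$$
*Moreover, for every $y>0$,*
$$\mathbb P\big(M>2Ln\ \text{ or }\ D(w)>y+C/n\big)\le e^{-cn}+2e^{-cny^2}.\tag{4}$$

The proof is in Appendix A. A first consequence is that the estimator of [1, 2] fails whenever the response varies along the path.

**Proposition 2.** *As $n\to\infty$, the sample $Y_{\lfloor(M-1)s\rfloor+1}$ converges in probability to $X^\circ(s)=X(\tau^{-1}(s\tau(1)))$. Unless $v\circ X$ is almost surely constant along the path, the laws of $X^\circ(s)$ and $X(s)$ differ on a set of $s$ of positive measure.*

*Proof.* For $w\equiv1$, (3) shows that $M/n-\tau(1)$ and $\max_k|k/n-\tau(S_k)|$ tend to zero in probability. This gives the limit. A change of variables and Jensen's inequality give
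$$\int_0^1v(X^\circ(s))\,ds=\frac1{\tau(1)}\le\int_0^1v(X(s))\,ds,$$
with equality only if $v\circ X$ is constant. Now take expectations. ∎

We instead select the sample by estimated distance. For $w\in\mathcal V$, set
$$\hat X_w(s)=Y_k,\qquad k=\min\{j\ge1:\ T_j(w)\ge sT(w)\}.$$
Its accuracy is governed by the error that $w$ makes in the total length,
$$\Delta(w)=\|I_{w/v}(1)-1\|_0 .$$

**Proposition 3.** *Fix $w\in\mathcal V$ and $s\in[0,1]$, and let $\eta=\Delta(w)+\rho(\Delta(w))+n^{-1/2}$. Then*
$$\int|F_{\hat X_w(s)}(x)-F_{X(s)}(x)|\,dx\le C\eta .$$
*If $X(s)$ has a density bounded by $f$, then also $\sup_x|F_{\hat X_w(s)}(x)-F_{X(s)}(x)|\le C(1+f)\eta$.*

*Proof.* Let $h=w/v-1$ and $\phi(u)=I_{w/v}(u)=u+I_h(u)$. The selected index satisfies $0\le T_k(w)-sT(w)\le L/n$. Therefore
$$|\phi(S_k)-\phi(s)|\le2D(w)+L/n+|s\phi(1)-\phi(s)|.$$
Since $\phi'\ge L^{-2}$ and $X$ is Lipschitz,
$$|\hat X_w(s)-X(s)|\le C\big(D(w)+1/n+|I_h(1)|+|I_h(s)|\big).\tag{5}$$
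By (2) and (3), the right side has mean at most $C\eta$. This proves the first claim, because the integrated difference of the CDFs is at most $\mathbb E|\hat X_w(s)-X(s)|$.

The difference of the CDFs at $x$ is at most the probability that $|X(s)-x|\le|\hat X_w(s)-X(s)|$. By (2), the two integrals in (5) are at most $C\eta$ outside an event of probability $C\eta$. So this probability is at most
$$C\eta+\mathbb P\big(|X(s)-x|\le C\eta\big)+\mathbb P\big(|X(s)-x|\le CD(w)\big).$$
The middle term is at most $Cf\eta$. Chebyshev's inequality conditional on $X$ bounds the last term by
$$\mathbb E\min\Big\{1,\frac{C}{n(X(s)-x)^2}\Big\}\le\frac{Cf}{\sqrt n}.\qquad∎$$

We use the first $m=\min\{n,\lfloor N/2\rfloor\}$ trials to choose $\hat v\in\mathcal V$. The estimate $\hat F_s$ is the empirical CDF of $\hat X_{\hat v}(s)$ over the other $N-m$ trials. Its two risks are
$$R_1=\sup_s\mathbb E\int|\hat F_s-F_{X(s)}|\,dx,\qquad R_\infty=\sup_s\mathbb E\sup_x|\hat F_s-F_{X(s)}|.$$
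Whenever $R_\infty$ appears, we assume that every $X(s)$ has a density bounded by $f$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [14], an empirical CDF of $k$ i.i.d. values has maximum error above $y$ with probability at most $2e^{-2ky^2}$. We apply this and Proposition 3 conditionally on $\hat v$ to get
$$R_1,\ \frac{R_\infty}{1+f}\ \le\ C\,\mathbb E\big[\Delta(\hat v)+\rho(\Delta(\hat v))\big]+\frac C{\sqrt m}.\tag{6}$$

It remains to choose $\hat v$. Write $T^i$ for the value of $T$ in trial $i$. Our first choice is
$$\hat v\in\arg\min_{w\in\mathcal V}\ \max_{i\le m}|T^i(w)-1|,\tag{7}$$
with ties broken by a fixed measurable rule. This is a linear program in the values of $w$ at the observed readings, followed by linear interpolation. It uses no knowledge of the law of the field.

By the entropy bound for Lipschitz functions on an interval [15], $\mathcal V$ has an $m^{-1/2}$-net $\mathcal W\subset\mathcal V$ in the uniform norm with $\log|\mathcal W|\le C\sqrt m$. Fix such a net and put
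$$p=\frac{\log|\mathcal W|+\sqrt m}{m}\le\frac C{\sqrt m}.$$

**Theorem 1.** *Let $\gamma=\sqrt{(\log m)/n}+m^{-1/2}$. For every field, every $v\in\mathcal V$ and every pace satisfying (1), the choice (7) gives*
$$R_1,\ \frac{R_\infty}{1+f}\ \le\ C\big(\gamma+\rho(C\gamma)\big).$$
*In particular, if the field is self-calibrating, the risks tend to zero as $n,N\to\infty$.*

*Proof.* Apply (4) with $w=v$ and with $y$ a large multiple of $\sqrt{(\log m)/n}$. Outside an event of probability $m(e^{-cn}+2m^{-2})\le C/m$, all $m$ trials have $M\le2Ln$ and $|T^i(v)-1|\le C\gamma$. The last inequality then holds for $\hat v$ too. Hence the point $w\in\mathcal W$ nearest to $\hat v$ satisfies
$$\max_{i\le m}|T^i(w)-1|\le C_1\gamma\tag{8}$$
for a constant $C_1$.

A fixed $w$ with $\mathbb P(|T(w)-1|>C_1\gamma)>p$ satisfies (8) with probability at most $e^{-pm}$. So, outside an event of probability $e^{-\sqrt m}$, every $w\in\mathcal W$ satisfying (8) has
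$$\mathbb P(|T(w)-1|>C_1\gamma)\le p .$$
By (3), there is a constant $C_2$ with $\mathbb P(D(w)\le C_2\gamma\mid X)\ge1/2$. For such $w$ it follows that
$$\mathbb P\big(|I_{w/v}(1)-1|>(C_1+C_2)\gamma\big)\le2p .$$
Thus $\Delta(\hat v)\le\Delta(w)+L/\sqrt m\le C\gamma$ with probability at least $1-C/m$. Since $\Delta$ and $\rho$ never exceed one, (6) completes the proof. ∎

For a stable field, Theorem 1 gives the order $\sqrt{(\log n)/n}+1/\sqrt N$. The logarithm comes from the worst pace fluctuation among the trials. We remove it by comparing candidates in pairs, since two good candidates see nearly the same fluctuation.

Let $r=K/\sqrt m$ for a constant $K\ge1$, and let $\chi(u)=\min\{1,(|u|-2)_+\}$. For one trial, define
$$\psi(w,w')=\chi\Big(\frac{T(w)-T(w')}r\Big)^2\,\operatorname{sgn}\big(|T(w)-1|-|T(w')-1|\big).$$
A trial therefore counts against $w$ when the two candidates disagree clearly about the length and $w$ is further from one. Let $\bar\psi$ be the average of $\psi$ over the first $m$ trials. Our second choice is
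$$\hat v\in\arg\min_{w\in\mathcal W}\ \max_{w'\in\mathcal W}\bar\psi(w,w').\tag{9}$$

**Theorem 2.** *There are constants $K$ and $C$, depending only on $b,\alpha,\lambda,L,\kappa$, with the following property. For every $\kappa$-stable field, every $v\in\mathcal V$ and every pace satisfying (1), the choice (9) gives*
$$R_1,\ \frac{R_\infty}{1+f}\ \le\ C\Big(\frac1{\sqrt n}+\frac1{\sqrt N}\Big).$$

*Proof.* Let $v^*\in\mathcal W$ be nearest to $v$. For $w\in\mathcal W$, put $h=(w-v^*)/v$ and $q(w)=\mathbb E[\chi(I_h(1)/r)^2]$. Since $\mathbb P(|I_h(1)|>3r)\le q(w)$,
$$\|I_h(1)\|_0\le3r+q(w).\tag{10}$$
The following lemma is proved in Appendix B.

**Lemma 1.** *If $K$ is large enough in terms of $b,\alpha,\lambda,L,\kappa$, then every $w\in\mathcal W$ satisfies*
$$\mathbb E\psi(w,v^*)\ge\tfrac14q(w)-r,\qquad\mathbb E[\psi(w,v^*)^2]\le3q(w)+r .$$

Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
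$$\mathbb E\exp\big(-\psi(w,v^*)/24\big)\le\exp\big(-(q(w)/8-2r)/24\big).$$
Chernoff's inequality and a union bound show that, with probability at least $1-e^{-\sqrt m}$,
$$\bar\psi(w,v^*)\ge q(w)/8-2r-24p\qquad\text{for all }w\in\mathcal W.$$
On this event, the antisymmetry of $\bar\psi$ gives $\max_{w'}\bar\psi(v^*,w')\le2r+24p$. By (9), the same bound holds for $\bar\psi(\hat v,v^*)$. Therefore $q(\hat v)\le16(2r+24p)$, and (10) yields
$$\Delta(\hat v)\le3r+q(\hat v)+L/\sqrt m\le C/\sqrt m .$$
Substituting this and $\rho(t)\le\kappa t$ in (6) proves the theorem. ∎

The proof needs no uniform estimate of $v$. Field values that are rarely visited may remain poorly calibrated, and no lower bound on the density of $X(s)$ is required.

## 5 Limits of Distribution Learning

We first show that $\rho$ reflects an ambiguity in the data themselves.

**Theorem 3.** *Let $X$ be any field, let $t\ge0$, and put $\epsilon=\min\{1/2,1-1/L\}$. There are a $2\alpha$-Lipschitz field $\tilde X$ and a response $\tilde v\in\mathcal V$ such that*
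$$\int_0^1\!\!\int|F_{\tilde X(s)}(x)-F_{X(s)}(x)|\,dx\,ds\ge\epsilon\rho(t)^3-3t,$$
*and the models $(X,v\equiv1)$ and $(\tilde X,\tilde v)$ compare as follows.*

*(a) If $t=0$, they give identical records for every $n$ and every pace satisfying (1).*

*(b) If the increments are i.i.d. uniform on $(0,2/n]$ and independent of the field, the laws of $N$ records are within $5nNt$ in total variation.*

*Proof.* Let $h$ and $s_0$ attain $\rho(t)$. Then $\mathbb E|I_h(1)|\le2t$, and
$$\mathbb E\int_0^1h(X(s))^2ds\ge\mathbb E[I_h(s_0)^2]\ge\rho(t)^3 .$$
Extend $X$ by the value $X(1)$ to $s>1$. Define
$$\tilde v=1+\epsilon h,\qquad\sigma(s)=\int_0^s\tilde v(X(u))\,du,\qquad\tilde X=X\circ\sigma^{-1}\ \text{ on }[0,1].$$
Then $\tilde v\in\mathcal V$, and $\sigma^{-1}$ is 2-Lipschitz. As $\tilde X$ is a function of $X$, condition (1) for $X$ implies it for $\tilde X$.

The travel time in the new model is $\tilde\tau=\sigma^{-1}$. Hence the $k$th reading is $X(\Theta_k)$ in both models. The first model stops at time $1$ and the second at $\ell=\sigma^{-1}(1)$, where
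$$|\ell-1|\le2|\sigma(1)-1|\le|I_h(1)|.$$
This proves (a). In case (b), the records agree unless $|I_h(1)|>t$ or some $\Theta_k$ lies in $[1-t,1+t]$. The renewal density of these uniform increments is at most $en/2<2n$. So one pair of records differs with probability at most $t+4nt\le 5nt$, which proves (b).

Finally,
$$\int_0^1h(\tilde X(s))\,ds=\int_0^\ell h(X)(1+\epsilon h(X))\,du\ge I_h(1)+\epsilon\int_0^1h(X)^2du-\tfrac32|I_h(1)|.$$
Take expectations. Since $h$ is 1-Lipschitz, $\mathbb Eh(\tilde X(s))-\mathbb Eh(X(s))$ is at most $\int|F_{\tilde X(s)}-F_{X(s)}|\,dx$, and the stated bound follows. ∎

Call $X$ *identifiable* if, whatever its response and pace, every model that gives the same law of the record for all $n$ has the same CDFs. The competing field may have any finite Lipschitz constant.

**Corollary 1.** *A field is identifiable if and only if it is self-calibrating.*

*Proof.* If $\rho(0)>0$, apply Theorem 3 with $t=0$. Conversely, let $\rho(0)=0$, and suppose that $(X,v)$ and $(\tilde X,\tilde v)$ give the same laws. By (3), $T(\tilde v)\to1$ in probability in the second model, hence in both. In the first model, (3) then gives $I_{\tilde v/v-1}(1)=0$ almost surely, so $\tilde v=v$ along $X$. By (5), the statistic $\hat X_{\tilde v}(s)$ converges in law to $X(s)$ in the first model and to $\tilde X(s)$ in the second. The two limits must agree. ∎

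Next we show that the rate in Theorem 2 is optimal.

**Theorem 4.** *Let $b,\alpha\ge1$, $\lambda\ge3/2$, $f\ge2$, $\kappa\ge4$ and $n\ge16$. Every estimator of $F_{X(1/2)}$ has expected error at least*
$$c\Big(\frac1{\sqrt n}+\frac1{\sqrt N}\Big)$$
*in both the integrated and the maximum norm, for some $\kappa$-stable field with densities bounded by $f$ and some pace satisfying (1). Here $c$ is an absolute constant, and one may take $v\equiv1$.*

*Proof.* Our fields take values in $[0,1]$. We bound from below the error integrated over $x\in[0,1]$, which is dominated by both norms. It suffices to obtain the two terms separately.

*The term $N^{-1/2}$.* Let $\theta_k=1/n$ and $X\equiv Z$, which is 1-stable. Compare a uniform $Z$ with one whose density is $1\pm\delta$ on the two halves of $[0,1]$, where $\delta=1/(2\sqrt N)$. The CDFs are at distance $\delta/4$. The laws of the $N$ records have $\chi^2$-divergence $(1+\delta^2)^N-1<1$, so their total variation distance is below $1/2$. Under one of them the expected error is at least $\delta/16$.

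*Two fields for the term $n^{-1/2}$.* Let $a=c_0/\sqrt n\le1/32$, where $c_0$ is a small absolute constant, and let $g(u)=(a-|u|)_+$. Set
$$X(s)=Z+(1-Z)\,g(s-\tfrac12-W),$$
where $Z$ is uniform on $[0,1]$ and independent of $W$. In the first model, $W=\pm a/12$ with probability $1/2$ each. In the second, $W=\pm a/6$ with probability $1/8$ each, and $W=0$ otherwise. Both laws have mean $0$ and second moment $a^2/144$. However, $\mathbb EX(1/2)=(1+a-\mathbb E|W|)/2$ differs by $a/48$ between them.

Both fields are 1-Lipschitz and have densities at most $2$. To check stability, take $h\in\mathcal H$ and let $\mu=\max_{[0,1]}|h|$. We have $|h(Z)|\ge\mu/2$ with probability at least $\mu/2$, and $|I_h(1)-h(Z)|\le4a\mu$ always. Hence $\|I_h(1)\|_0\ge\mu/4$, while $|I_h(s)|\le\mu$. Both fields are therefore 4-stable.

*The pace.* For $|w|\le a/6$, the density
$$p_w(u)=\frac1{2a}\Big(1+\frac{3wu}{a^2}\Big),\qquad|u|\le a,$$
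has mean $w$ and is at least $1/(4a)$. Its quantile function $Q_w$ is thus $4a$-Lipschitz.

Let $J=\lfloor n/8\rfloor\ge2$. Take $\eta_1,\ldots,\eta_J$ uniform on $[-1,1]$, independent of each other and of $(Z,W)$. The CDF $\Gamma$ of their sum has derivative at most $\frac1{2\pi}\int|\sin y/y|^Jdy\le C/\sqrt J$. Define
$$U=Q_W\big(\Gamma(\eta_1+\cdots+\eta_J)\big),\qquad U_k=\mathbb E[U\mid Z,W,\eta_1,\ldots,\eta_k].$$
Given $(Z,W)$, the variable $U$ has density $p_W$. The martingale $U_k$ runs from $U_0=W$ to $U_J=U$. Its increments are at most $8aC/\sqrt J$ in size, which is at most $1/(2n)$ if $c_0$ is small. Construct $V$ and $V_k$ in the same way from fresh uniform variables.

With $J'=\lceil5n/8\rceil$, set
$$\theta_k=\frac1n-(U_k-U_{k-1}),\qquad\theta_{J'+k}=\frac1n+(V_k-V_{k-1}),\qquad1\le k\le J,$$
and let all other increments equal $1/n$. Condition (1) holds by the tower property.

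*The records.* We have $S_k=k/n+W-U$ for $J\le k\le J'$, and $\Theta_k=k/n+V-U$ for $k\ge J'+J$. The first random block ends by location $3/16$. The second starts after $9/16$ and ends before $1$. Since $X=Z$ outside $[7/16,9/16]$, it follows that
$$Y_k=Z+(1-Z)\,g(k/n-\tfrac12-U)\quad\text{for all }k\le M,\qquad M=\lfloor n(1+U-V)\rfloor .$$
So the record is the same function of $(Z,U,V)$ in both models. The pair $(U,V)$ is independent of $Z$ and has density $\mathbb E[p_W(u)p_W(u')]$, which depends only on the first two moments of $W$. The two models therefore give exactly the same law of the record. Under one of them the expected error is at least $a/96$, for every $N$. ∎

The term $n^{-1/2}$ persists even with infinitely many trials. Its proof uses pace fluctuations that depend on the field. For i.i.d. increments independent of the field, the theorem establishes optimality only when $N=\mathcal O(n)$.

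## 6 Examples of Spatial Fields

A nonconstant deterministic field is not self-calibrating, as the choice $h(x)=x-\int_0^1X$ shows. Neither is the field $a_0+\sum_{k=1}^5a_k\cos(10\pi ks)$ simulated in [2], if its amplitudes are held fixed during each trial. There $a_0$ is deterministic, so $h(x)=x-a_0$ always integrates to zero. A small amount of randomness in the position of the pattern removes every such obstruction.

Fix $0<\varepsilon\le1/4$. Let $\xi_1,\xi_2,\xi_3,\zeta$ be independent and uniform on $[0,\varepsilon]$, $[\varepsilon,1-\varepsilon]$, $[1-\varepsilon,1]$ and $[-\varepsilon,\varepsilon]$, respectively. The *random stretch* $\Phi:[0,1]\to[\xi_1,\xi_3]$ is the inverse of
$$y\mapsto\frac{y-\xi_1+\zeta(y-\xi_2)_+}{\ell},\qquad\ell=\xi_3-\xi_1+\zeta(\xi_3-\xi_2)\in\big[\tfrac38,\tfrac54\big].$$
It stretches the two sides of a random point by slightly different factors.

**Theorem 5.** *Let $A$ be any field, deterministic or random, independent of $\Phi$. Then $X=A\circ\Phi$ is $2\alpha$-Lipschitz and $(27/\varepsilon)$-stable, and $\sup_s|X(s)-A(s)|\le2\alpha\varepsilon$. Any common bound on the densities of the $A(s)$ also holds for $X$.*

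*Proof.* The slope of $\Phi$ is at most $\ell/(1-\varepsilon)\le2$. The point $y=\Phi(s)$ solves
$$y+\zeta(y-\xi_2)_+=(1-s)\xi_1+s(1+\zeta)\xi_3-s\zeta\xi_2,\tag{11}$$
which gives $|y-s|\le2\varepsilon$. The claim about densities follows by conditioning on $\Phi$. It remains to prove stability.

Given $(\xi_2,\zeta)$, the right side of (11) contains an independent summand that is uniform on an interval of length at least $3\varepsilon/8$. The left side increases in $y$ with slope at most $5/4$. Hence $\Phi(s)$ has a density bounded by $4/\varepsilon$.

Fix $h\in\mathcal H$ and $t\ge0$, and condition on $A$. Put $\beta=\mathbb P(|I_h(1)|>t\mid A)$ and $G(y)=\int_0^yh(A(u))\,du$. A change of variables gives
$$\ell I_h(s)=G(\Phi(s))-G(\xi_1)+\zeta\big[G(\max\{\Phi(s),\xi_2\})-G(\xi_2)\big].\tag{12}$$
In particular, $\ell I_h(1)=P_1+\zeta P_2$, where $P_j=G(\xi_3)-G(\xi_j)$. If $|P_1|>2t$ or $|P_2|>4t/\varepsilon$, then $|P_1+\zeta P_2|>2t$ for at least half of the values of $\zeta$. Therefore
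$$\mathbb P\big(|P_1|>2t\ \text{ or }\ |P_2|>4t/\varepsilon\big)\le2\beta .$$
Choose a value $y_3$ of $\xi_3$ for which the same bound holds conditionally. Define
$$E=\{y\in[0,1]:\ |G(y)-G(y_3)|>4t/\varepsilon\}.$$
Each of $\xi_1,\xi_2$ lies in $E$ with probability at most $2\beta$. Since $|G(\xi_3)-G(y_3)|\le|P_1|+|G(\xi_1)-G(y_3)|$, we also have $\mathbb P(\xi_3\in E)\le4\beta$. The ranges of the three variables partition $[0,1]$, so $E$ has Lebesgue measure at most $4\beta$.

Consequently, none of $\xi_1,\xi_2,\Phi(s)$ lies in $E$, except with probability $4\beta+16\beta/\varepsilon\le17\beta/\varepsilon$. When none does, (12) gives $|I_h(s)|\le\frac83(1+\varepsilon)\,8t/\varepsilon\le27t/\varepsilon$. Averaging over $A$ yields
$$\mathbb P\big(|I_h(s)|>27t/\varepsilon\big)\le\frac{17}\varepsilon\,\mathbb P\big(|I_h(1)|>t\big),$$
which implies the stated stability. ∎

Thus fields that can be learned at the rate of Theorem 2 lie arbitrarily close to every field. Randomness in the amplitudes can also calibrate the sensor.

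**Proposition 4.** *(a) Let $X$ interpolate $Z_0,\ldots,Z_d$ linearly at the points $j/d$. Suppose their joint density lies between $1/\Lambda$ and $\Lambda$ times the uniform density on $[-b,b]^{d+1}$. Then $X$ is $6\Lambda^2d^3$-stable.*

*(b) Let $X(s)=A(s)+\sum_{j\ge0}a_j\cos(\pi js)$, where $A$ is any field. Suppose the $a_j$ are uniform on $[-\sigma_j,\sigma_j]$ and independent of each other and of $A$, with $\sigma_j>0$ and $\sum_j j\sigma_j<\infty$. Then $X$, with $b$ and $\alpha$ enlarged accordingly, is self-calibrating.*

The proof is in Appendix C.

## 7 Conclusion

We have studied distribution learning with a location-unaware sensor whose speed is an unknown function of the field it measures. (i) The distribution is identifiable exactly for self-calibrating fields, and a linear program gives a consistent estimator for all of them. (ii) For stable fields, the minimax error is of order $1/\sqrt n+1/\sqrt N$. The results assume noiseless readings and a field that is fixed during each trial. The estimator attaining the exact rate searches an exponentially large net, while the linear program loses at most a factor $\sqrt{\log n}$.

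## Appendix A: Proof of Proposition 1

Condition on $X$ throughout, and let $\ell=\tau(1)\le L$. For $j>2Ln$, the Azuma–Hoeffding inequality gives
$$\mathbb P(M\ge j)\le\mathbb P\big(\Theta_j\le j/(2n)\big)\le e^{-j/(2\lambda^2)}.$$
So $M$ is finite, and $\mathbb P(M>2Ln)\le e^{-cn}$.

Put $g(t)=w\big(X(\tau^{-1}(\min\{t,\ell\}))\big)$. This function is bounded by $2L$ and is $2\alpha L^2$-Lipschitz. The substitution $t=\tau(u)$ gives
$$I_h(S_k)=\int_0^{\Theta_k}g,\qquad I_h(1)=\int_0^\ell g,\qquad\int_0^\ell g^2\le L\int_0^1h(X(s))^2ds .$$
All increments are at most $\lambda/n$. So for $\phi\in\{g,g^2\}$ and $k\le M$, the Riemann sum satisfies
$$\Big|\sum_{j=1}^k\phi(\Theta_j)\theta_{j+1}-\int_0^{\Theta_k}\phi\Big|\le\frac\lambda n\big(\operatorname{Lip}(\phi)\,\Theta_{k+1}+2\sup|\phi|\big)\le\frac Cn .\tag{13}$$
For $k=M$, the upper limit may be replaced by $\ell$ at a further cost of $C/n$. Hence $D(w)\le\sup_k|Z_k|+C/n$, where
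$$Z_k=\sum_{j=1}^k\mathbb I(\Theta_j\le\ell)\,g(\Theta_j)\Big(\frac1n-\theta_{j+1}\Big).$$
By (1), $Z_k$ is a martingale, and the conditional variance of $\theta_{j+1}$ is at most $\lambda/n$ times its conditional mean. Doob's inequality and (13) therefore give
$$\mathbb E\sup_kZ_k^2\le\frac{4\lambda}n\,\mathbb E\sum_{j=1}^Mg(\Theta_j)^2\theta_{j+1}\le\frac{4\lambda}n\Big(\int_0^\ell g^2+\frac Cn\Big).$$
This proves (3). The increments of $Z_k$ are at most $2L\lambda/n$ in size, so the maximal Azuma–Hoeffding inequality gives $\mathbb P(\max_{k\le2Ln}|Z_k|>y)\le2e^{-cny^2}$. Since $Z_k$ is constant for $k\ge M$, (4) follows. ∎

## Appendix B: Proof of Lemma 1

Constants here may depend on $\kappa$, but not on $K$. Write $q=q(w)$ and $\psi=\psi(w,v^*)$, and put
$$\xi=T(w)-T(v^*)-I_h(1),\qquad B=T(v^*)-1 .$$
Integration by parts gives
$$\int_0^1h(X(s))^2ds=h(X(1))I_h(1)-\int_0^1I_h(s)\,(h\circ X)'(s)\,ds .$$
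Both $h$ and $(h\circ X)'$ are bounded by constants. By (2), stability and (10),
$$\mathbb E\int_0^1h(X(s))^2ds\le C\sup_s\mathbb E|I_h(s)|\le C(r+q).$$
Now apply (3) to $w-v^*$. As $1/n\le r$, we get $\mathbb E\xi^2\le C(r+q)/n$. Also $|B|\le D(v^*)+L/\sqrt m$, so $\mathbb E[B^2\mid X]\le C/m$. Since $nr^2\ge mr^2=K^2$, a large enough $K$ gives
$$\frac{\mathbb E\xi^2}{r^2}\le\frac{r+q}{36},\qquad\mathbb P(|B|>r\mid X)\le\frac1{36}.\tag{14}$$

Let $\omega=\chi((I_h(1)+\xi)/r)^2$ and $\omega_0=\chi(I_h(1)/r)^2$, so that $\mathbb E\omega_0=q$. Because $\chi$ is 1-Lipschitz,
$$\frac{\omega_0}2-\frac{\xi^2}{r^2}\le\omega\le2\omega_0+\frac{2\xi^2}{r^2}.$$
If $\omega>0$ and $|B|\le r$, then $|T(w)-T(v^*)|>2r$. In that case $|T(w)-1|>r\ge|B|$, and so $\psi=\omega$. In all cases $|\psi|\le\omega$. Hence
$$\psi\ge\omega-2\omega\,\mathbb I(|B|>r)\ge\frac{\omega_0}2-4\omega_0\,\mathbb I(|B|>r)-\frac{5\xi^2}{r^2}.$$
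The variable $\omega_0$ is a function of $X$, so (14) gives
$$\mathbb E\psi\ge\frac q2-\frac{4q}{36}-\frac{5(r+q)}{36}\ge\frac q4-r .$$
Finally, $\omega\le1$ gives $\mathbb E\psi^2\le\mathbb E\omega\le2q+(r+q)/18\le3q+r$. ∎

## Appendix C: Proof of Proposition 4

(a) The change of measure alters each Ky Fan distance by a factor of at most $\Lambda$. So it suffices to prove $6d^3$-stability when the $Z_j$ are i.i.d. uniform. Fix $h\in\mathcal H$ and let $t=\|I_h(1)\|_0$. Put
$$\phi(x,y)=\int_0^1h((1-u)x+uy)\,du,\qquad\phi_j=\phi(Z_{j-1},Z_j).$$
Then $\phi$ is symmetric, and $I_h(1)=\frac1d\sum_j\phi_j$.

Replacing $Z_0$ by an independent copy $Z_0'$ changes only $\phi_1$. Therefore $\|\phi(Z_0,Z_1)-\phi(Z_0',Z_1)\|_0\le2dt$. By symmetry, each $\phi_j-\phi_{j+1}$ has the law of this difference. Since
$$|\phi_1|\le|I_h(1)|+\sum_{j<d}|\phi_j-\phi_{j+1}|,$$
we get $\|\phi_j\|_0=\|\phi_1\|_0\le2d^2t$ for every $j$.

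A point $s$ cuts one segment into two pieces. The field values at the ends of the longer piece have joint density at most twice the uniform density on $[-b,b]^2$. So the integral of $h\circ X$ over this piece has Ky Fan distance at most $4d^2t$ from zero. Now $I_h(s)$ is a sum of at most $d$ terms $\phi_j/d$, plus or minus this integral. Hence $\|I_h(s)\|_0\le6d^3t$.

(b) Let $h$ be Lipschitz with $I_h(1)=0$ almost surely. Because of $a_0$, each $X(s)$ has a density. So, almost surely, $h$ is differentiable at $X(s)$ for almost every $s$.

Fix $j$. For almost all values of the other variables, the continuous map $a_j\mapsto I_h(1)$ vanishes on all of $[-\sigma_j,\sigma_j]$. Differentiating by dominated convergence gives, almost surely,
$$\int_0^1h'(X(s))\cos(\pi js)\,ds=0\qquad\text{for all }j\ge0 .$$
The cosines are complete in $L^2[0,1]$, so $h'(X(s))=0$ for almost every $s$. The Lipschitz function $h\circ X$ is therefore constant, and its value is $I_h(1)=0$. ∎
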